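# Sharp Convergence Rate of Over-parameterized Deep Equilibrium Models with Any Well-Posed Recurrent Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent on a ReLU deep equilibrium model (DEQ) with the quadratic loss. The guarantee of Ling et al. (2023) assumes a contractive Gaussian recurrent matrix. For $n$ samples it gives about $n/\lambda_*$ iterations per halving of the loss, where $\lambda_*$ is the least eigenvalue of a population Gram matrix. We weaken the hypothesis and improve the rate. The initial recurrent matrix may be any bounded matrix for which the equilibrium is a Lipschitz function of the injected input. It need not be random or contractive. The iteration count falls to $O(n\sqrt{\log n}/\delta)$, where $\delta\ge\sqrt{\lambda_*}$ is the smallest angle between two inputs. For every dataset, this rate is optimal over the choice of labels up to the factor $\sqrt{\log n}$. Width $\widetilde O(n^3/\delta^4)$ suffices, which up to logarithms is never more than the earlier $n^3/\lambda_*^2$.

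## 1 INTRODUCTION

A DEQ (Bai et al., 2019) computes the feature $z$ of an input $x$ by solving $z=\phi(Wz+Ux)$. For this equation to be well-posed, the recurrent matrix $W$ is usually given some structure, such as a small norm or monotonicity (Winston and Kolter, 2020). It is natural to ask whether well-posedness is already enough for training to succeed.

Ling et al. (2023) analyzed gradient descent (GD) when $W$ starts as a Gaussian matrix of norm below one. Their argument uses the Gram matrix of the equilibrium points, so it credits only the progress made by the output layer. They single out the full tangent kernel as hard to control, because it involves resolvents of $W$ and activation patterns that change during training.

We control this kernel for every well-posed $W$, using only the randomness of the input and output weights. The table compares the two guarantees, with logarithms omitted. Both use steps of order $1/(mn)$ at width $m$.

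| | Ling et al. (2023) | This paper |
|---|---|---|
| Initial $W$ | i.i.d. Gaussian, contractive | any well-posed matrix |
| Inputs | pairwise non-parallel | distinct |
| Iterations per halving of the loss | $n/\lambda_*$ | $n/\delta\le n/\sqrt{\lambda_*}$ |
| Width | $n^3/\lambda_*^2$ | $n^3/\delta^4\le n^3/\lambda_*^2$ |
| Lower bound on iterations | none | $n/\delta$ |

For $n$ equally spaced points on a quarter circle, the iteration bound drops from at least $n^4$ to $n^2$, and the width from at least $n^9$ to $n^7$. For fixed $\delta$ we do not reduce the exponent $3$ of $n$, and our width carries more logarithmic factors.

### 1.1 Related Work

**Over-parameterized explicit networks.** Convergence proofs based on a stable tangent kernel go back to Jacot et al. (2018), Du et al. (2019) and Allen-Zhu et al. (2019). Our deterministic descent argument follows Oymak and Soltanolkotabi (2020). Our count of changed activations for a single input follows Allen-Zhu et al. (2019). Eigenvalue bounds in terms of data separation are known for explicit networks (Panigrahi et al., 2020; Karhadkar et al., 2024). When $W=0$, the order $\delta/\sqrt{\log n}$ can be read off the Hermite coefficients of the step function, and we claim no novelty for it. For general $W$ these coefficients have no formula. We estimate them through noise sensitivity, using the rotation argument of Kindler and O'Donnell (2012).

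**Over-parameterized DEQs.** The closest work is Ling et al. (2023). Truong (2025) extends it to activations with bounded first and second derivatives, with the same orders of width and rate. Gao et al. (2022) add a skip connection to the output. Gao and Gao (2022) obtain quadratic width for random weights, and linear width for a rescaled initialization. Their architecture has an explicit ReLU layer and a scaled, entrywise non-negative recurrent matrix, and their rate comes from the output layer. Feng and Kolter (2023) compute the full tangent kernel for Gaussian $W$ at infinite width. Borisevich (2026) gives conditional guarantees for a continuation method that differs from GD.

### 1.2 Contributions

1. We prove that GD converges globally from every well-posed recurrent matrix, and that the model stays well-posed during training.
2. We determine the rate up to a factor $\sqrt{\log n}$ for every dataset. Its dependence on $\lambda_*$ is quadratically better than in the earlier bound.
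3. We bound the effect of changing activation patterns in operator norm. The main tool is a comparison between the neurons near the kink of the ReLU and an independently sampled set.

## 2 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\odot$ for the entrywise product, and $\Pi_S$ for the projection onto the coordinates in $S$. The ReLU is $\phi$. The set $\mathcal D$ consists of the $m\times m$ diagonal matrices with entries in $[0,1]$. Positive constants $c,C$ depend only on the parameter $\beta$ below and may change between occurrences.

### 2.1 Problem Setup

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ with $n\ge2$. The parameters are $\theta=(W,U,a)\in\mathbb R^{m\times m}\times\mathbb R^{m\times d}\times\mathbb R^m$, and
$$p_i=Wz_i+Ux_i,\qquad z_i=\phi(p_i),\qquad \hat y_i=a^\top z_i,\qquad \Phi=\tfrac12\|\hat y-y\|^2 .$$
All parameters are trained by $\theta_{\tau+1}=\theta_\tau-\eta\nabla\Phi(\theta_\tau)$, with the convention $\phi'(u)=\mathbb 1\{u\ge0\}$. We put $Z=[z_1,\dots,z_n]$ and $r_\tau=\hat y(\tau)-y$.

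**Definition 1.** For $\beta\ge1$, the matrix $W$ is *$\beta$-well-posed* if $\|W\|\le\beta$ and, for all $D\in\mathcal D$, the inverse $A_D=(I-WD)^{-1}$ exists and satisfies $\|A_D\|\le\beta$.

Up to transposition, $\max_D\|A_D\|$ is the error-bound constant of Chen and Xiang (2006) for linear complementarity problems.

**Assumption 1 (Initialization).** $W(0)$ is a fixed $\beta$-well-posed matrix. The entries of $U(0)$ and $a(0)$ are independent, with laws $\mathcal N(0,2/d)$ and $\mathcal N(0,1/m)$ respectively.

A random $W(0)$ independent of $(U(0),a(0))$ is covered by conditioning.

**Assumption 2 (Input data).** The inputs are distinct and $\|x_i\|=\sqrt d$. We write $\alpha_{ij}$ for the angle between $x_i$ and $x_j$, and $\delta=\min_{i\ne j}\alpha_{ij}$.

A label vector is *admissible* if $\|y\|\le\beta\sqrt n+\|\hat y(0)\|$. This includes all labels with $|y_i|\le\beta$.

### 2.2 Well-Posedness and Gradients

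**Lemma 1.** Let $W$ be $\beta$-well-posed, let $D,D'\in\mathcal D$, and put $M_D=DA_D$.

(i) For each $h$, the equation $p=W\phi(p)+h$ has a unique solution $p(h)$. It is positively homogeneous in $h$, and $p(h')-p(h)=A_{\bar D}(h'-h)$ for some $\bar D\in\mathcal D$.

(ii) Every $W'$ with $\|W'-W\|\le1/(2\beta)$ is $2\beta$-well-posed.

(iii) $M_{D'}-M_D=(I-D'W)^{-1}(D'-D)A_D$. Both outer factors and their inverses have norm at most $C$.

(iv) For all $k$, we have $1-(D'-D)_{kk}(A_DW)_{kk}\ge c$ and $(A_D)_{kk}\ge c$.

The bound on $A_D$ is also necessary for $p(\cdot)$ to be well defined and $\beta$-Lipschitz. Indeed, for any vector $q$ and any $D\in\mathcal D$, one can choose $p,p'$ coordinatewise with $p'-p=q$ and $\phi(p')-\phi(p)=Dq$.

Definition 1 covers the following cases.

- *Contractions.* If $\|W\|<1$, take $\beta=1/(1-\|W\|)$. This includes suitably scaled orthogonal, symmetric, sparse and convolutional matrices.
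- *Monotone matrices.* Suppose $W+W^\top\preceq2(1-\gamma)I$ with $\gamma>0$. Pairing $q-WDq=h$ with $Dq$ gives $\gamma\|Dq\|\le\|h\|$. Hence $\|A_D\|\le1+\|W\|/\gamma$.
- *Gaussian matrices.* For i.i.d. $\mathcal N(0,2\sigma_w^2/m)$ entries, the top eigenvalue of $(W+W^\top)/2$ concentrates at $2\sigma_w$. The monotone case thus applies for every fixed $\sigma_w^2<1/4$, with probability $1-e^{-\Omega(m)}$. Ling et al. assume $\sigma_w^2<1/8$.

To describe a finite step we need a secant form of the Jacobian. Let $\bar D(p',p'')\in\mathcal D$ have entries $(\phi(p''_k)-\phi(p'_k))/(p''_k-p'_k)$, read as $\mathbb 1\{p'_k\ge0\}$ when $p'_k=p''_k$.

**Lemma 2.** For well-posed parameters $\theta',\theta''$, set $\bar D_i=\bar D(p_i',p_i'')$ and $\bar b_i=[\bar D_i(I-W''\bar D_i)^{-1}]^\top a''$. Let $J(\theta',\theta'')$ be the matrix whose $i$-th row is the vectorization of $(\bar b_iz_i'^\top,\ \bar b_ix_i^\top,\ z_i')$. Then
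$$\hat y(\theta'')-\hat y(\theta')=J(\theta',\theta'')(\theta''-\theta').$$

The gradient given by implicit differentiation is $\nabla\Phi(\theta)=J(\theta,\theta)^\top(\hat y-y)$.

### 2.3 Polyak-Łojasiewicz Inequalities

Put $D_i=\operatorname{diag}(\mathbb 1\{p_i\ge0\})$, $b_i=M_{D_i}^\top a$ and $B=[b_1,\dots,b_n]$. The tangent kernel is
$$H=J(\theta,\theta)J(\theta,\theta)^\top=Z^\top Z+(B^\top B)\odot(Z^\top Z+X^\top X),\tag{1}$$
and $\|\nabla\Phi\|^2\ge2\lambda_{\min}(H)\Phi$. We write
$$J_0=J(\theta_0,\theta_0),\qquad \mu=\lambda_{\min}(H(0)),\qquad L=\lambda_{\max}(H(0)).$$
Ling et al. work with $\lambda_0=\lambda_{\min}(Z(0)^\top Z(0))$, which is at most $\mu$.

### 2.4 Challenges in the Analysis

The gain over $\lambda_0$ comes from $B$. For two inputs at angle $\delta$, the features differ by a relative amount $O(\delta)$, whereas the vectors $b_i$ differ by order $\sqrt\delta$. Two difficulties arise in using this. First, an arbitrary $W$ has no limiting kernel that one can compute. Second, $B$ is discontinuous in the parameters, and the resolvent spreads each changed activation over all coordinates. Bounding the change of $B$ column by column would require width of order $n^4$. We instead show that the changes for different inputs are nearly orthogonal.

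## 3 MAIN RESULTS

### 3.1 Global Convergence under an Initial Condition

**Condition 1.** We have $\mu>0$, and there is a radius $R$ with $5\|r_0\|/\sqrt\mu\le R\le1/(2\beta)$ such that
$$\|J(\theta',\theta'')-J_0\|\le\sqrt\mu/20\quad\text{whenever }\|\theta'-\theta_0\|\le R\text{ and }\|\theta''-\theta_0\|\le R.$$

**Theorem 1.** Suppose that $W(0)$ is $\beta$-well-posed, Condition 1 holds, and $0<\eta\le1/L$. Then for all $\tau\ge0$:

(i) $\|W(\tau)-W(0)\|\le1/(2\beta)$, so the equilibrium exists and is unique;

(ii) $\lambda_{\min}(H(\tau))\ge0.9\mu$, so $\|\nabla\Phi(\tau)\|^2\ge\mu\Phi(\tau)$;

(iii) $\Phi(\tau)\le(1-\eta\mu/2)^\tau\,\Phi(0)$.

### 3.2 Initial Condition

The following is our main theorem.

**Theorem 2.** There is a constant $C_0=C_0(\beta)$ with the following property. Let Assumptions 1 and 2 hold, let $t\in(0,1)$, put $\Lambda=\log(m/t)$, and suppose that
$$m\ge\max\Big\{d,\ C_0,\ C_0\,\frac{n^3\Lambda^{11}}{\delta^4}\Big\}.\tag{2}$$
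With probability at least $1-t$, Condition 1 holds for all admissible labels simultaneously, and
$$\max\Big\{\lambda_0,\ \frac{c\,m\delta}{\sqrt{\log n}}\Big\}\le\mu\le Cm\delta,\qquad cmn\le L\le Cmn.\tag{3}$$
In particular, for every $\eta\le1/L$ and every $\tau\ge0$,
$$\Phi(\tau)\le\Big(1-\frac{c\,\eta m\delta}{\sqrt{\log n}}\Big)^\tau\Phi(0).$$
With $\eta=1/L$, the loss is at most $\varepsilon\Phi(0)$ after $O\big(n\sqrt{\log n}\,\delta^{-1}\log(1/\varepsilon)\big)$ iterations.

Since $\mu\ge\lambda_0$, the factor $1-\eta\mu/2$ is never worse than the factor $1-\eta\lambda_0/2$ of Ling et al.

### 3.3 Optimality of the Rate

**Theorem 3.** The event in Theorem 2 can be chosen so that the following also hold.

(i) There are admissible labels such that, for every $\eta\le1/L$, we have $\Phi(\tau)\ge\Phi(0)/4>0$ for all $\tau\le1/(7\eta\mu)$. This range includes all $\tau\le cn/\delta$.

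(ii) Let $\eta>0$ be arbitrary. If $\Phi(1)\le(1-\gamma)\Phi(0)$ for all admissible labels, then $\gamma\le C\delta/n$.

(iii) Suppose that $\delta\sqrt\Lambda\le c$, $\eta\le1/L$, and the labels are admissible with $|y_i-y_j|\ge1$ for a closest pair of inputs. Then $\Phi(\tau)\ge1/16$ for all $\tau\le c/(\delta\Lambda)$.

The labels in (i) depend on the initialization. Part (iii) shows that the power of $\delta$ is also sharp for labels fixed in advance.

## 4 ANALYSIS AT INITIALIZATION

In this section and in Appendices D–F, all quantities refer to $\tau=0$ and (2) is in force. The constants $c,C$ do not depend on $C_0$, which is chosen last.

Write $U=\sqrt{2/d}\,\Gamma$ and $g_i=\Gamma x_i/\sqrt d\sim\mathcal N(0,I_m)$. Define
$$\zeta(g)=\phi(p(g)),\qquad D(g)=\operatorname{diag}(\mathbb 1\{p(g)\ge0\}),\qquad M(g)=M_{D(g)}.$$
By homogeneity, $z_i=\sqrt2\,\zeta(g_i)$ and $D_i=D(g_i)$.

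### 4.1 Least Eigenvalue of the Population Kernel

We take expectations at the given width, with $W$ fixed:
$$K_{ij}=\tfrac1m\mathbb E\,\zeta(g_i)^\top\zeta(g_j),\qquad \dot K_{ij}=\tfrac1m\mathbb E\operatorname{tr}\big(M(g_i)M(g_j)^\top\big).$$

**Theorem 4.** We have
$$\lambda_{\min}(\dot K\odot K)\ge\frac{c\delta}{\sqrt{\log n}},\qquad \dot K_{ii}-\dot K_{ij}\le C\alpha_{ij},\qquad \mathbf 1^\top K\mathbf 1\ge cn^2 .$$

The proof, in Appendix D, shows that rotating the input by an angle $\alpha$ changes on average a fraction of order $\alpha$ of the activations, whatever $W$ is. This determines the order of the Hermite tail of $M$.

### 4.2 Bound between the Empirical and Population Kernels

**Theorem 5.** With probability at least $1-t/3$, for all $i,j$,
$$\Big|\frac{z_i^\top z_j}{2m}-K_{ij}\Big|+|b_i^\top b_j-\dot K_{ij}|\le C\Lambda m^{-1/3}.$$

The proof is in Appendix E.

### 4.3 Bound under Changes of the Activation Patterns

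**Theorem 6.** Fix $\varrho\in[m^{-1/2},1]$. With probability at least $1-t/3$, the following holds for all $D_1',\dots,D_n'\in\mathcal D$. If the sets $F_i=\{k:(D_i')_{kk}\ne(D_i)_{kk}\}$ satisfy
$$\sum_{k\in F_i}p_{ik}^2\le\varrho^2m\qquad\text{for all }i,\tag{4}$$
then the matrix $E$ with columns $E_i=(M_{D_i'}-M_{D_i})^\top a$ satisfies
$$\|E\|^2\le C\Lambda^{3/2}\varrho^{2/3}+C\Lambda^4\,n\varrho/\sqrt\delta .$$

The proof is in Appendix F. A columnwise estimate would give $n\varrho^{2/3}$ instead.

### 4.4 Proof of Theorem 2

We first record some routine bounds. We use Lemma 1, the Gaussian norm bounds in Appendix A, the inequality $d\le m$, and the independence of $a$ and $U$. With probability at least $1-t/3$, for all $i,j$,
$$\begin{gathered}\|a\|+\|b_i\|\le C,\qquad \|z_i\|\le C\sqrt m,\qquad \|z_i-z_j\|\le C\alpha_{ij}\sqrt m,\\ |\hat y_i(0)|\le C\sqrt\Lambda,\qquad |\hat y_i(0)-\hat y_j(0)|\le C\alpha_{ij}\sqrt\Lambda.\end{gathered}\tag{5}$$
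We work on this event and on that of Theorem 5.

*Spectrum.* By (2), $n\Lambda m^{-1/3}\le C_0^{-1/3}\delta^{4/3}\Lambda^{-8/3}$, and $\Lambda\ge\log n$. Equation (1) and Theorems 4 and 5 therefore give
$$\mu\ge2m\lambda_{\min}(\dot K\odot K)-Cmn\Lambda m^{-1/3}\ge cm\delta/\sqrt{\log n}$$
when $C_0$ is large. For a closest pair $i,j$, the same theorems give $\|b_i-b_j\|^2\le C\delta$. Comparing rows $i$ and $j$ of $J_0$ with the help of (5), we obtain
$$v^\top H(0)v\le Cm\delta\qquad\text{for }v=(e_i-e_j)/\sqrt2.\tag{6}$$
Finally, $cmn\le\mathbf 1^\top Z^\top Z\mathbf 1/n\le L\le\operatorname{tr}H(0)\le Cmn$. This proves (3).

*Radius.* Admissible labels satisfy $\|r_0\|\le C\sqrt{n\Lambda}$. Hence the deterministic radius $R=C_1\sqrt{n\Lambda^{3/2}/(m\delta)}$ is at least $5\|r_0\|/\sqrt\mu$ for a suitable $C_1=C_1(\beta)\ge2$. By (2),
$$m^{-1/2}\le R\le\frac{C_1}{\sqrt{C_0}}\cdot\frac{\delta^{3/2}}{n\Lambda^{19/4}}.\tag{7}$$
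In particular, $R\le1/(2\beta)$ when $C_0$ is large.

*Stability.* Let $\theta',\theta''$ lie within $R$ of $\theta_0$. Subtracting the equilibrium equations gives
$$p_i'-p_i=\big(I-W'\bar D(p_i,p_i')\big)^{-1}\big[(W'-W)z_i+(U'-U)x_i\big].$$
Thus $\|z_i'-z_i\|\le\|p_i'-p_i\|\le CR\sqrt m$, and the same holds for $\theta''$.

Suppose the matrix $\bar D_i$ of Lemma 2 differs from $D_i$ at index $k$. Then $p_{ik}'$ or $p_{ik}''$ has a different activation from $p_{ik}$, so
$$p_{ik}^2\le(p_{ik}'-p_{ik})^2+(p_{ik}''-p_{ik})^2 .$$
Therefore (4) holds with $D_i'=\bar D_i$ and $\varrho=CR\le1$. We intersect with the event of Theorem 6 for this $\varrho$.

By the resolvent identity, $\|\bar b_i-b_i-E_i\|\le CR$. So row $i$ of $J(\theta',\theta'')-J_0$ is $(E_iz_i^\top,E_ix_i^\top,0)$ plus a vector of norm at most $CR\sqrt m$. The first parts have Gram matrix $(E^\top E)\odot(Z^\top Z+X^\top X)$, whose norm is at most $Cm\|E\|^2$. Consequently,
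$$\|J(\theta',\theta'')-J_0\|^2\le Cm\Big(\Lambda^{3/2}R^{2/3}+\frac{\Lambda^4nR}{\sqrt\delta}+nR^2\Big)\le\frac{C}{C_0^{1/3}}\cdot\frac{m\delta}{\sqrt\Lambda},$$
where the last step uses (7). For large $C_0$ this is at most $\mu/400$. Condition 1 follows, and Theorem 1 gives the rate. ∎

**Discussion on the comparison with Ling et al. (2023).** Their Theorem 3 expresses the population Gram matrix for Gaussian $W$ as $K^*_{ij}=Q(\cos\vartheta_{ij})/(1-\sigma_w^2)$, where
$$Q(\cos\vartheta)=\cos\vartheta+\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi},\qquad \cos\vartheta_{ij}=\sigma_w^2Q(\cos\vartheta_{ij})+(1-\sigma_w^2)\cos\alpha_{ij}.$$
The quantity $\lambda_*$ is $\lambda_{\min}(K^*)$. Since $0\le Q(\cos\vartheta)-\cos\vartheta\le\vartheta^3/(3\pi)$, we get $\vartheta_{ij}\le\alpha_{ij}$ and
$$0\le(1-\sigma_w^2)K^*_{ij}-\cos\alpha_{ij}\le\alpha_{ij}^3 .$$
Testing on a closest pair yields $\lambda_*\le\delta^2$. If three coplanar inputs have consecutive angles $\delta$, testing with $(1,-2\cos\delta,1)$ yields $\lambda_*=O(\delta^3)$. These two bounds justify the table and the example in Section 1.

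We cannot reuse their initial condition. In their notation, its third inequality demands $\lambda_0\ge4c_w^2\|X\|_F^2$. But $c_w\ge\|a(0)\|c_a$ and $\lambda_0\le\|Z(0)\|_F^2/n\le c_a^2\|X\|_F^2/n$. The inequality thus forces $4n\|a(0)\|^2\le1$, whereas $\|a(0)\|\approx1$ under the stated initialization. Theorem 2 applies to that initialization and does not rely on their convergence proof.

## 5 CONCLUSION

With Gaussian input and output weights, well-posedness of the initial recurrent matrix is enough for GD to train a wide ReLU DEQ. Over admissible labels, the worst-case number of iterations needed to halve the loss lies between $cn/\delta$ and $Cn\sqrt{\log n}/\delta$. The cubic dependence of the width on $n$ comes from treating the inputs in pairs. Whether this rate holds at a smaller width for every well-posed matrix remains open.

## References

- Allen-Zhu, Z., Li, Y., and Song, Z. (2019). A convergence theory for deep learning via over-parameterization. *ICML*.
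- Bai, S., Kolter, J. Z., and Koltun, V. (2019). Deep equilibrium models. *NeurIPS*.
- Borisevich, A. (2026). Certified inference and training for deep equilibrium networks: A continuation framework with polynomial complexity guarantees. arXiv:2609.16485.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chen, X. and Xiang, S. (2006). Computation of error bounds for P-matrix linear complementarity problems. *Mathematical Programming*.
- Du, S., Zhai, X., Póczos, B., and Singh, A. (2019). Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.
- Feng, Z. and Kolter, J. Z. (2023). On the neural tangent kernel of equilibrium models. arXiv:2310.14062.
- Gao, T. and Gao, H. (2022). Gradient descent optimizes infinite-depth ReLU implicit networks with linear widths. arXiv:2205.07463.
- Gao, T., Liu, H., Liu, J., Rajan, H., and Gao, H. (2022). A global convergence theory for deep ReLU implicit networks via over-parameterization. *ICLR*.
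- Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.
- Karhadkar, K., Murray, M., and Montúfar, G. (2024). Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630.
- Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. *CCC*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Ling, Z., Xie, X., Wang, Q., Zhang, Z., and Lin, Z. (2023). Global convergence of over-parameterized deep equilibrium models. *AISTATS*. arXiv:2205.13814.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Oymak, S. and Soltanolkotabi, M. (2020). Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE JSAIT*.
- Panigrahi, A., Shetty, A., and Goyal, N. (2020). Effect of activation functions on the training of overparametrized neural nets. *ICLR*.
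- Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: An approach through geometric functional analysis. *Journal of the ACM*.
- Truong, L. V. (2025). Global convergence rate of deep equilibrium models with general activations. *TMLR*. arXiv:2302.05797.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Winston, E. and Kolter, J. Z. (2020). Monotone operator equilibrium networks. *NeurIPS*.

## A USEFUL TECHNICAL LEMMAS

The following facts are standard (Ledoux and Talagrand, 1991; Boucheron et al., 2013; O'Donnell, 2014; Vershynin, 2018). Here $g,g'$ are independent standard Gaussian vectors, and $g_\alpha=g\cos\alpha+g'\sin\alpha$.

**(A1) Gaussian concentration.** If $f$ is 1-Lipschitz, then $\mathbb P(f(g)-\mathbb Ef\ge u)\le e^{-u^2/2}$. If $\mathbb P(g\in\mathcal A)\ge1/4$, then $\mathbb P(\operatorname{dist}(g,\mathcal A)\ge u)\le4e^{-u^2/4}$. Also, $\|\Gamma\|\le\sqrt m+\sqrt d+u$ with probability at least $1-e^{-u^2/2}$.

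**(A2) Hanson–Wright.** For a fixed matrix $P$, we have $|g^\top Pg-\operatorname{tr}P|\le C(\sqrt u\|P\|_F+u\|P\|)$ with probability at least $1-2e^{-u}$.

**(A3) Hermite expansion.** For a square-integrable vector-valued $f$, we have $\mathbb E\langle f(g),f(g_\alpha)\rangle=\sum_{l\ge0}w_l\cos^l\alpha$ with $w_l\ge0$ and $w_0=\|\mathbb Ef\|^2$. If $f$ is Lipschitz, then $w_1=\|\mathbb E\nabla f\|_F^2$.

**(A4) Symmetrization and contraction.** Let $\xi_k\in\{0,1\}$ be independent, and let $\epsilon_k$ be independent uniform signs. If $\psi$ is 1-Lipschitz with $\psi(0)=0$, and $\mathcal U$ is bounded, then
$$\mathbb E\sup_{u\in\mathcal U}\sum_k(\xi_k-\mathbb E\xi_k)\psi(u_k)\le4\,\mathbb E\sup_{u\in\mathcal U}\Big|\sum_k\epsilon_k\xi_ku_k\Big|.$$

**(A5) Convex concentration.** For such $\xi$ and a convex 1-Lipschitz $f$, we have $\mathbb P(f(\xi)>\mathbb Ef+u)\le e^{-u^2/2}$.

**(A6) Schur products.** If $P,Q\succeq0$, then $P\odot Q\succeq0$ and $\|P\odot Q\|\le\|P\|\max_iQ_{ii}$.

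Call an event *likely* if it fails with probability at most $Ce^{-10\Lambda}$. Each proof below intersects at most $Cm^3$ likely events. Such an intersection has probability at least $1-t/3$ when $C_0$ is large.

Call a pair $i\ne j$ *regular* if $\alpha_{ij}\le\pi-\delta/2$. Each $i$ has at most one irregular partner, since two inputs at angle less than $\delta/2$ from $-x_i$ would be less than $\delta$ apart. For regular pairs,
$$\sin\alpha_{ij}\ge\delta/\pi,\qquad|\cos\alpha_{ij}|\le e^{-\delta^2/8}.\tag{8}$$

## B PROOFS FOR SECTION 2

**Proof of Lemma 1.** (i) The positively homogeneous map $\Psi(p)=p-W\phi(p)$ satisfies
$$\Psi(p')-\Psi(p)=(I-W\bar D(p,p'))(p'-p).$$
Thus $\|\Psi(p')-\Psi(p)\|\ge\|p'-p\|/\beta$, so $\Psi$ is injective with closed range. Its range is open by invariance of domain. Hence $\Psi$ is a bijection, and its inverse has the stated properties.

(ii) This follows from the Neumann series.

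(iii) We have $(I-DW)^{-1}=I+DA_DW$ and $M_D=(I-DW)^{-1}D$. The claim follows from $D'(I-WD)-(I-D'W)D=D'-D$.

(iv) The determinant of $I-WD$ is positive on the connected set $\mathcal D$. Replacing the single entry $D_{kk}$ by $D'_{kk}$ multiplies it by $1-(D'-D)_{kk}(A_DW)_{kk}$, which is at most $1+\beta^2$. The reverse replacement obeys the same bound, so this factor is at least $1/(1+\beta^2)$. For $D'_{kk}=0$ the factor equals $(A_D)_{kk}$, because $A_D=I+A_DWD$. ∎

**Proof of Lemma 2.** Subtracting the equilibrium equations gives
$$z_i''-z_i'=\bar D_i(I-W''\bar D_i)^{-1}\big[(W''-W')z_i'+(U''-U')x_i\big].$$
Insert this into $\hat y_i''-\hat y_i'=a''^\top(z_i''-z_i')+(a''-a')^\top z_i'$. ∎

## C PROOFS FOR SECTION 3

### C.1 Proof of Theorem 1

We show by induction that
$$\|\theta_\tau-\theta_0\|\le3.3\,(\|r_0\|-\|r_\tau\|)/\sqrt\mu.\tag{9}$$
Assume (9) at step $\tau$. We may assume $r_\tau\ne0$, since otherwise the iterates stop moving. Put $J=J(\theta_\tau,\theta_\tau)$ and $u=J^\top r_\tau$. Condition 1 gives
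$$\sigma_{\min}(J)\ge0.95\sqrt\mu,\qquad\|J\|\le1.05\sqrt L .$$
The next step has length $\eta\|u\|\le1.05\|r_0\|/\sqrt\mu$, so $\theta_{\tau+1}$ also lies within $R$ of $\theta_0$.

Therefore $\bar J=J(\theta_\tau,\theta_{\tau+1})$ satisfies $\|\bar J\|\le1.05\sqrt L$ and
$$\|(\bar J-J)^\top r_\tau\|\le0.1\sqrt\mu\,\|r_\tau\|\le\tfrac2{19}\|u\|.$$
By Lemma 2, $r_{\tau+1}=r_\tau-\eta\bar Ju$. Hence
$$\|r_{\tau+1}\|^2\le\|r_\tau\|^2-\eta\big(\tfrac{34}{19}-1.05^2\big)\|u\|^2\le\|r_\tau\|^2-\tfrac23\eta\|u\|^2.\tag{10}$$
It follows that
$$\|r_\tau\|-\|r_{\tau+1}\|\ge\frac{\eta\|u\|^2}{3\|r_\tau\|}\ge0.31\sqrt\mu\,\eta\|u\|,$$
which proves (9) at step $\tau+1$. Parts (i) and (ii) follow from (9) and Condition 1. Part (iii) follows from (10) and $\|u\|^2\ge0.9\mu\|r_\tau\|^2$. ∎

### C.2 Proof of Theorem 3

Let $\eta\le1/L$. Summing (10) and applying Cauchy–Schwarz gives $\|\theta_\tau-\theta_0\|^2\le\frac32\eta\tau\|r_0\|^2$. For every $v$, Condition 1 gives $\|J(\theta_0,\theta_\tau)^\top v\|\le1.05\|J_0^\top v\|$. So by Lemma 2,
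$$|v^\top(r_\tau-r_0)|\le1.3\sqrt{\eta\tau\,v^\top H(0)v}\ \|r_0\|.\tag{11}$$

(i) Let $v$ be a unit eigenvector of $H(0)$ for $\mu$, and set $y=\hat y(0)-v$. If $\eta\mu\tau\le1/7$, then (11) gives $v^\top r_\tau\ge1/2$. By (3), $1/(7\eta\mu)\ge L/(7\mu)\ge cn/\delta$.

(ii) We may assume $\gamma>0$. Let $v$ be a unit eigenvector of $H(0)$ with eigenvalue $\lambda$. Set $y=\hat y(0)-\varepsilon v$, with $\varepsilon\in(0,1]$ so small that the first step has length at most $R$. Then $v^\top r_1=\varepsilon(1-\eta\lambda')$, where
$$\lambda'=\langle J(\theta_0,\theta_1)^\top v,J_0^\top v\rangle\in[0.95\lambda,1.05\lambda].$$
The hypothesis gives $(1-\eta\lambda')^2\le1-\gamma$. The choice $\lambda=L$ yields $\eta\le2/(0.95L)$. The choice $\lambda=\mu$ then yields $\gamma\le2.1\eta\mu\le5\mu/L\le C\delta/n$.

(iii) By (5), $|(r_0)_i-(r_0)_j|\ge3/4$. Apply (11) to the vector in (6), using $\eta\le C/(mn)$ and $\|r_0\|^2\le Cn\Lambda$. The difference of the two residuals changes by at most $C\sqrt{\tau\delta\Lambda}$. It stays at least $1/2$ in absolute value for $\tau\le c/(\delta\Lambda)$, and then $\Phi(\tau)\ge1/16$. ∎

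## D PROOF FOR SECTION 4.1

By Lemma 1(i) and (iv), the function $p_k(h)$ is $\beta$-Lipschitz and increases in $h_k$ at rate at least $c$. Conditioning on the other coordinates gives
$$\mathbb P(|p_k(g)|\le s)\le Cs.\tag{12}$$
In particular, $\nabla\zeta=M$ almost everywhere.

**Lemma 3.** Let $N(\alpha)=\mathbb E\|D(g)-D(g_\alpha)\|_F^2$. Then $cm\alpha\le N(\alpha)\le Cm\alpha$ for $0<\alpha\le\pi/2$.

*Proof.* For the upper bound, represent $(g,g_\alpha)$ as $(h+\sigma\xi,h-\sigma\xi)$. Here $\sigma=\sin(\alpha/2)$, and $h\sim\mathcal N(0,\cos^2(\alpha/2)I)$ and $\xi\sim\mathcal N(0,I)$ are independent. Put $\bar p(h)=\mathbb E_\xi\,p_k(h+\sigma\xi)$.

If the two activations at $k$ differ, then one of $p_k(h\pm\sigma\xi)$ is at distance at least $|\bar p(h)|$ from $\bar p(h)$. Given $h$, this has probability at most $4\exp(-\bar p(h)^2/(2\beta^2\sigma^2))$ by (A1). The function $\bar p$ increases at rate at least $c$ in $h_k$, and $h_k$ has variance at least $1/2$. So $\bar p(h)$ has density at most $C$. Integration bounds the probability by $C\sigma$, and we sum over $k$.

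For the lower bound, fix a binary $D\in\mathcal D$ and let $\epsilon=(2D-I)\mathbf 1$. If $D(g)=D$, then $p(g)=A_Dg$, so
$$f(g):=\|A_Dg\|_1-\epsilon^\top A_Dg=0 .$$
The function $f$ is $2\beta\sqrt m$-Lipschitz. Its mean is at least $cm$, since each row of $A_D$ has norm at least $c$. By (A1), $\mathbb P(D(g)=D)\le e^{-c_1m}$ for some $c_1=c_1(\beta)>0$.

For small $c_2$, a Hamming ball of radius $c_2m$ contains at most $e^{c_1m/2}$ patterns. Since $g$ and $g_{\pi/2}$ are independent,
$$N(\pi/2)\ge c_2m(1-e^{-c_1m/2})\ge cm .$$
Now $N$ is an expected Hamming distance, so the triangle inequality along the rotation gives $N(\pi/2)\le jN(\pi/(2j))$ for every integer $j\ge1$. By (A3), $N$ is nondecreasing on $[0,\pi/2]$. Taking $j=\lceil\pi/(2\alpha)\rceil\le\pi/\alpha$ completes the proof. ∎

**Proof of Theorem 4.** By (A3),
$$K_{ij}=\sum_l\nu_l\cos^l\alpha_{ij},\qquad\dot K_{ij}=\sum_l\omega_l\cos^l\alpha_{ij},$$
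with nonnegative coefficients whose sums are at most $C$.

*Step 1: $\nu_0,\nu_1\ge c$.* We have $2\mathbb E\operatorname{tr}D(g)\ge N(\pi/2)\ge cm$. Lemma 1(iv) gives $\operatorname{tr}M\ge c\operatorname{tr}D$. Thus
$$\nu_1=\|\mathbb EM\|_F^2/m\ge(\mathbb E\operatorname{tr}M/m)^2\ge c .$$
By (12), $\mathbb E\|\zeta\|_1\ge s(\mathbb E\operatorname{tr}D-Csm)\ge cm$ for a small constant $s$. Since $\zeta\ge0$, this gives $\nu_0=\|\mathbb E\zeta\|^2/m\ge c$. By (A6), $\mathbf 1^\top K\mathbf 1\ge\nu_0n^2\ge cn^2$.

*Step 2: the tail of $\omega$.* Lemma 1(iii) shows that $\|M_{D'}-M_D\|_F$ and $\|D'-D\|_F$ agree up to constant factors. So Lemma 3 gives
$$c\alpha\le\sum_l\omega_l(1-\cos^l\alpha)\le C\alpha\qquad(0<\alpha\le\pi/2).\tag{13}$$
This proves $\dot K_{ii}-\dot K_{ij}\le C\alpha_{ij}$, the case $\alpha_{ij}>\pi/2$ being trivial.

For $u\ge1$, let $T(u)=\sum_{l\ge u}\omega_l$. Taking $\alpha=u^{-1/2}$ in (13) gives $T(u)\le Cu^{-1/2}$. Hence
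$$\sum_{l<u}l\omega_l\le\sum_{1\le j<u}T(j)\le C\sqrt u .$$
Since $1-\cos^l\alpha\le l\alpha^2/2$, the lower bound in (13) gives $c\alpha\le C\alpha^2\sqrt u+T(u)$. Choosing $\alpha$ to be a small constant times $u^{-1/2}$, we conclude that $T(u)\ge cu^{-1/2}$.

*Step 3: diagonal dominance.* Let $P_l$ be the matrix with entries $K_{ij}\cos^l\alpha_{ij}$. By (A6), $P_l\succeq0$, and $\dot K\odot K=\sum_l\omega_lP_l$.

An irregular pair has $\cos\alpha_{ij}\le0$. For such a pair, $K_{ij}\ge0$ because $\zeta\ge0$, and $K_{ii}-K_{ij}\ge\nu_1(1-\cos\alpha_{ij})\ge\nu_1$. Each row contains at most one irregular entry, and $K_{ii}\ge\nu_1$. Gershgorin's theorem and (8) now give
$$\lambda_{\min}(P_l)\ge\nu_1-Cne^{-l\delta^2/8}\ge\nu_1/2\qquad\text{for }l\ge u:=C\delta^{-2}\log n .$$
Therefore $\lambda_{\min}(\dot K\odot K)\ge\nu_1T(u)/2\ge c\delta/\sqrt{\log n}$. ∎

## E PROOF FOR SECTION 4.2

**Proof of Theorem 5.** Fix $i,j$. The functions $\|\zeta(g_i)\pm\zeta(g_j)\|$ are $2\beta$-Lipschitz in $\Gamma$ and have mean at most $C\sqrt m$. By (A1) and polarization, it is likely that $|z_i^\top z_j/(2m)-K_{ij}|\le C\sqrt{\Lambda/m}$.

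Let $f(\Gamma)=\operatorname{tr}(M(g_i)M(g_j)^\top)/m$. By (A2), it is likely that $|b_i^\top b_j-f(\Gamma)|\le C\sqrt{\Lambda/m}$. It remains to show that the discontinuous function $f$ concentrates.

Put $s=m^{-1/3}$. Let $\mathcal A$ be the set of $\Gamma$ for which $p(g_i)$ and $p(g_j)$ together have at most $Csm$ coordinates in $[-s,s]$. By (12) and Markov's inequality, $\mathbb P(\mathcal A)\ge3/4$.

Suppose $\Gamma'\in\mathcal A$ and $\|\Gamma-\Gamma'\|_F\le u$. Then at most $Csm+2\beta^2u^2/s^2$ activations of the two inputs differ between $\Gamma$ and $\Gamma'$. By Lemma 1(iii), this number bounds the ranks of the changes in $M(g_i)$ and $M(g_j)$. Hence
$$|f(\Gamma)-f(\Gamma')|\le C(1+u^2)m^{-1/3}.$$
Let $f_0$ be a median of $f$. Both $\mathcal A\cap\{f\le f_0\}$ and $\mathcal A\cap\{f\ge f_0\}$ have probability at least $1/4$. By (A1),
$$\mathbb P\big(|f-f_0|>C(1+u^2)m^{-1/3}\big)\le8e^{-u^2/4}.$$
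Integrating gives $|\mathbb Ef-f_0|\le Cm^{-1/3}$. Take $u^2=40\Lambda$ and a union bound over $i,j$. ∎

## F PROOF FOR SECTION 4.3

A *$q$-random set* contains each index independently with probability $q$.

### F.1 Neurons near the Kink

**Lemma 4.** Let $h\sim\mathcal N(h_0,\sigma^2I)$ and $s>0$. Put $S=\{k:|p_k(h)|\le s\}$ and $q=\min\{1,Cs\sqrt\Lambda/\sigma\}$. On an enlarged probability space there is a $q$-random set $\widehat S$, independent of $D(h)$, such that $S\subseteq\widehat S$ is likely.

*Proof.* Given $D(h)=D$, the vector $p=p(h)$ lies in an orthant. There its density is proportional to $\exp(-\|(I-WD)p-h_0\|^2/(2\sigma^2))$. Each partial derivative of the log-density is bounded in absolute value by
$$Y=\sigma^{-2}\big(\|h-h_0\|_\infty+\|W^\top(h-h_0)\|_\infty\big).$$
Let $f$ be the conditional density of $p_k$ on its half-line, given $D$ and the other coordinates $p_{-k}$. Since $f$ vanishes at infinity,
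$$\sup f\le\int|f'|\le\mathbb E[Y\mid D,p_{-k}].$$
Let $\mathcal F_k$ be generated by $D$ and $S\cap\{1,\dots,k\}$. By the tower property,
$$\pi_k:=\mathbb P(k\in S\mid\mathcal F_{k-1})\le s\,\mathbb E[Y\mid\mathcal F_{k-1}].$$
Gaussian tail bounds give $\mathbb Ee^{c\sigma^2Y^2}\le Cm$. By Jensen's inequality and Doob's maximal inequality, it is likely that $\max_k\mathbb E[Y\mid\mathcal F_{k-1}]\le C\sqrt\Lambda/\sigma$. On this event, $\pi_k\le q$ for all $k$.

Take independent uniform variables $u_k$ on $[0,1]$, independent of $h$. Set $\upsilon_k=\pi_ku_k$ if $k\in S$, and $\upsilon_k=\pi_k+(1-\pi_k)u_k$ otherwise. Given $\mathcal F_{k-1}$ and $u_1,\dots,u_{k-1}$, the variable $\upsilon_k$ is uniform on $[0,1]$. So the $\upsilon_k$ are i.i.d. and independent of $D$. The set $\widehat S=\{k:\upsilon_k\le q\}$ has the required properties. ∎

The next lemma is a restriction estimate in the spirit of Rudelson and Vershynin (2007).

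**Lemma 5.** Fix a matrix $V$ with $m$ rows, at most $m$ columns, and $\|V\|\le1$. Fix a set of rows $S'$ and a number $N>0$. Let $\widehat S$ be a $q$-random set of columns. It is likely that
$$\|\Pi_{S'\cup T}Vw\|\le C\Big(\sqrt{qN}+\sqrt{q|S'|}+\sqrt{(|T|+1)\Lambda}\Big)$$
for all row sets $T$ and all $w$ supported in $\widehat S$ with $\|w\|_\infty\le1$ and $\|w\|_1\le N$.

*Proof.* Fix $l=|T|$. Let $\mathcal X$ be the set of vectors of norm at most one with at most $l$ nonzero entries outside $S'$. Put $\gamma=\sqrt{q/N}$ and $\psi(u)=(|u|-\gamma)_+$, and let $\xi$ be the indicator vector of $\widehat S$. For $x\in\mathcal X$,
$$x^\top Vw\le\gamma N+f(\xi),\qquad\text{where } f(\xi)=\sup_{x\in\mathcal X}\sum_k\xi_k\,\psi\big((V^\top x)_k\big).$$
Since $\psi(u)\le u^2/\gamma$, each sum has mean at most $q/\gamma$. By (A4),
$$\mathbb Ef\le\frac q\gamma+4\,\mathbb E\|\Pi_{S'}V(\epsilon\odot\xi)\|+4\sqrt l\,\mathbb E\|V(\epsilon\odot\xi)\|_\infty .$$
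The rows of $V$ have norm at most one, so
$$\mathbb Ef\le\sqrt{qN}+4\sqrt{q|S'|}+4\sqrt{2l\log(2m)} .$$
The function $f$ is convex and 1-Lipschitz. Apply (A5) with $u=C\sqrt\Lambda$, and take a union bound over $l$. ∎

Write $A_i=A_{D_i}$ and $S_i(s)=\{k:|p_{ik}|\le s\}$. For a regular pair, put $V_{ij}=A_iA_j^\top$. Let $V_{ii}$ be the matrix $(A_iW)^\top$ with its diagonal set to zero. All these matrices have norm at most $C$.

**Lemma 6.** On an intersection of at most $Cm^3$ likely events, the following hold for all $s\ge m^{-1/2}$.

(i) $|S_i(s)|\le C\sqrt\Lambda\,sm$ for every $i$.

(ii) Let $i=j$, or let $(i,j)$ be regular. For all sets $T$ and all $w\in[-1,1]^m$ supported in $S_j(s)$,
$$\|\Pi_{S_i(s)\cup T}V_{ij}w\|\le C\Lambda^{3/2}\big(s\sqrt{m/\delta}+\sqrt{|T|}\big).$$

*Proof.* Both claims are trivial for $s\ge1$. By monotonicity it suffices to treat the $O(\log m)$ dyadic values of $s$ in $[m^{-1/2},1]$. Fix one, and put $N=C\sqrt\Lambda\,sm$.

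Apply Lemma 4 to $Ux_i\sim\mathcal N(0,2I)$. It gives a $q$-random set $\widehat S_i$, independent of $D_i$, with $q\le C\sqrt\Lambda\,s$. It is likely that $S_i(s)\subseteq\widehat S_i$ and, by Chernoff's bound, that $|\widehat S_i|\le N$. This proves (i).

For a regular pair, condition on $Ux_i$. Then $Ux_j$ is Gaussian with covariance $2\sin^2\alpha_{ij}\,I$. By Lemma 4 and (8), it is likely that $S_j(s)$ is contained in a $q'$-random set that is independent of $(Ux_i,D_j)$, with $q'\le C\sqrt\Lambda\,s/\delta$. Given $(Ux_i,D_j)$, both $V_{ij}$ and $S'=S_i(s)$ are fixed. Lemma 5 and part (i) give (ii), where $s\sqrt m\ge1$ absorbs the additive term $\sqrt\Lambda$.

For $i=j$, write the indices in binary. Group the off-diagonal positions $(k,k')$ by the first digit at which $k$ and $k'$ differ, and by the value of that digit in $k$. This expresses $V_{ii}$ as a sum of $O(\log m)$ matrices $\Pi_IV'\Pi_{I^c}$. Here $I$ is deterministic and $V'$ is a block-diagonal part of $V_{ii}$, so $\|V'\|\le C$.

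For each summand, condition on $D_i$ and $\widehat S_i\cap I$. Apply Lemma 5 with the fixed rows $S'=\widehat S_i\cap I$ and the random columns $\widehat S_i\cap I^c$. Summing the bounds costs a factor $O(\Lambda)$ and proves (ii). ∎

### F.2 Proof of Theorem 6

Let $\tilde a_i=(I-W^\top D_i)^{-1}a$. Given $U$, its entries are centered Gaussians of variance at most $C/m$. So it is likely that $\|\tilde a_i\|_\infty\le C\sqrt{\Lambda/m}$. We work on these events and on that of Lemma 6. The rest of the argument is deterministic.

Put $\kappa=\varrho/\sqrt\delta$ and $s_0=\varrho^{2/3}$. By (4) and Lemma 6(i),
$$|F_i\setminus S_i(s)|\le\varrho^2m/s^2\quad\text{for all }s>0,\qquad|F_i|\le C\sqrt\Lambda\,s_0m.\tag{14}$$

*Step 1: a norm bound.* Let $i=j$, or let $(i,j)$ be regular. Let $w\in[-1,1]^m$ be supported in $F_j$. Take $s=(\varrho\sqrt\delta)^{1/2}$, which is at least $m^{-1/2}$ by (2).

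The part of $w$ outside $S_j(s)$ has norm at most $\varrho\sqrt m/s$. To the remaining part, apply Lemma 6(ii) with $T=F_i\setminus S_i(s)$. Since $s^2/\delta=\varrho^2/s^2=\kappa$, we obtain
$$\|\Pi_{F_i}V_{ij}w\|\le C\Lambda^{3/2}\sqrt{m\kappa}.\tag{15}$$

*Step 2: a bilinear bound.* Let $(i,j)$ be regular. Let $w',w\in[-1,1]^m$ be supported in $F_i$ and $F_j$ respectively. Put $s_l=2^ls_0$, and let $l_*=O(\Lambda)$ be the first index with $s_{l_*}\ge1$. In this step, replace $S_i(s_{l_*})$ and $S_j(s_{l_*})$ by the full index set. Lemma 6 remains trivially true at that level.

Write $w=\sum_{l=0}^{l_*}w_l$, where $w_0$ is supported in $S_j(s_0)$ and $w_l$ in $S_j(s_l)\setminus S_j(s_{l-1})$. Split $w'$ in the same way. By (14),
$$\|w_l\|,\ \|w_l'\|\le C\Lambda^{1/4}\varrho\sqrt m/s_l .$$
Write $w_{\le l}$ and $w'_{<l}$ for the partial sums. Using $V_{ij}^\top=V_{ji}$ and Lemma 6(ii) with $T=\emptyset$,
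$$|w'^\top V_{ij}w|\le\sum_l\Big(\|w_l'\|\,\|\Pi_{S_i(s_l)}V_{ij}w_{\le l}\|+\|w_l\|\,\|\Pi_{S_j(s_l)}V_{ji}w'_{<l}\|\Big)\le C\Lambda^3m\kappa.\tag{16}$$

*Step 3: the structure of one column.* Put $\Delta=D_i'-D_i$, $V=(A_iW)^\top$ and $\tilde a_i'=(I-W^\top D_i')^{-1}a$. Transposing Lemma 1(iii) gives
$$E_i=A_i^\top f_i,\qquad\text{where } f_i=\Delta\tilde a_i' .$$
We have $\tilde a_i=a+W^\top M_{D_i}^\top a$, and likewise for $\tilde a_i'$. So $\tilde a_i'-\tilde a_i=W^\top E_i=Vf_i$, and therefore
$$(I-\Delta V)f_i=\Delta\tilde a_i .$$
The matrix $I-\Delta V=(I-WD_i')^\top A_i^\top$ has an inverse of norm at most $C$. By (14),
$$\|E_i\|^2\le C\|\Delta\tilde a_i\|^2\le C\Lambda^{3/2}\varrho^{2/3}.\tag{17}$$

The entries of $f_i$ need not be uniformly small, so we split off a part whose entries are. Define
$$\bar f_{ik}=\frac{\Delta_{kk}\,\tilde a_{ik}}{1-\Delta_{kk}V_{kk}},\qquad\hat f_i=f_i-\bar f_i .$$
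Both vectors are supported in $F_i$. Lemma 1(iv) gives $\|\bar f_i\|_\infty\le C\sqrt{\Lambda/m}$. Since $V_{ii}$ is the off-diagonal part of $V$, we have $(I-\Delta V)\hat f_i=\Delta V_{ii}\bar f_i$. So (15) yields
$$\|\hat f_i\|\le C\|\Pi_{F_i}V_{ii}\bar f_i\|\le C\Lambda^2\sqrt\kappa.\tag{18}$$

*Step 4: near-orthogonality.* For a regular pair,
$$E_i^\top E_j=\bar f_i^\top V_{ij}\bar f_j+\hat f_i^\top V_{ij}\bar f_j+\hat f_j^\top V_{ji}\bar f_i+\hat f_i^\top V_{ij}\hat f_j .$$
Each term is at most $C\Lambda^4\kappa$ in absolute value. This follows from (16) for the first term, from (15) and (18) for the middle two, and from (18) for the last.

In each row of $E^\top E$, only the diagonal entry and at most one irregular entry remain. Both are bounded by (17) and Cauchy–Schwarz. Gershgorin's theorem gives
$$\|E\|^2\le C\Lambda^{3/2}\varrho^{2/3}+C\Lambda^4n\kappa,$$
which is the claim. ∎
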